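# The Price of Momentum in Weighted AdaGrad: Matching Bounds for AdaUSM and Divergence of AccAdaGrad

Claude

*Autonomous unpublished manuscript*

**Abstract.** AdaUSM combines weighted AdaGrad with a momentum scheme that contains the heavy ball and Nesterov methods. Its known non-convex rate is $\mathcal O(\log T/\sqrt T)$, with a constant that blows up as the momentum factor $\mu$ approaches one. We determine how much of this loss is real. For polynomial weights, and over the main range of parameters, we prove upper and lower bounds that match up to one logarithm, jointly in the horizon, learning rate, momentum factor and interpolation factor. The best rate over all learning rates is $\widetilde\Theta(1/\sqrt{(1-\mu)T})$. With learning rate $1-\mu$, the heavy ball and Nesterov variants have constant worst-case error once $1-\mu$ falls to $T^{-3/5}$, whereas a larger interpolation factor avoids this. We also show that the rate of AdaUSM does not extend to AccAdaGrad, which has been described as a special case of it. On a fixed smooth coercive function of two variables, unprojected AccAdaGrad with exact gradients keeps the gradient bounded away from zero and drives the objective to infinity.

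## I. Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^d} f(x),\tag{1}$$
where $f$ is possibly non-convex, has a finite infimum $f^*$ and an $L$-Lipschitz gradient, and is accessed through noisy gradients $g_t$.

Practical solvers for (1) usually modify stochastic gradient descent in two ways. They divide each coordinate by an accumulated gradient magnitude, as in AdaGrad [2], and they add momentum. Shen et al. [1] placed both in one algorithm, AdaUSM. It has a learning rate $\eta$, weights $a_t$, a momentum factor $\mu$ and an interpolation factor $\lambda$. The choice $\lambda=0$ gives heavy ball momentum (AdaHB), and $\lambda=1$ gives Nesterov momentum (AdaNAG). For polynomial weights they proved an $\mathcal O(\log T/\sqrt T)$ rate. As a corollary, they stated the same rate for the accelerated method of Levy et al. [3], which they call AccAdaGrad.

Their constant contains $(1+2\lambda)^2/(1-\mu)^3$, so the bound degrades quickly with momentum. This matters most for AccAdaGrad, whose momentum factor tends to one. We therefore ask: *what do $\mu$ and $\lambda$ really cost in weighted AdaGrad, and does convergence survive the momentum used for acceleration?*

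We make three contributions.

- We prove a sharper upper bound for AdaUSM under the assumptions of [1] (Theorem 1).
- We prove a lower bound in dimension three (Theorem 2). It matches the upper bound up to $\log T$ when $\eta\le1-\mu$ and $\lambda(1-\mu)\le 1/2$. It also shows that no learning rate avoids the factor $(1-\mu)^{-1/2}$.
- We construct fixed functions on which AccAdaGrad diverges without any noise, in both its scalar and coordinate-wise forms (Theorem 3).

**Related Works.** Ward et al. [4] analyzed scalar AdaGrad through a predictable surrogate learning rate and Hölder's inequality, and we use both devices. Défossez et al. [5] obtained a factor $(1-\mu)^{-1}$ for AdaGrad with Adam-type momentum and almost surely bounded gradients.

The closest upper bound is that of Hong and Lin [6], for unweighted AdaHB under almost sure or sub-Gaussian noise conditions. At $\eta\asymp(1-\mu)^{3/2}$ its leading term is already $\widetilde{\mathcal O}(1/\sqrt{(1-\mu)T})$. We show that this is optimal and improve the bound at larger learning rates; see Table I.

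The lower bounds in [7]–[9] concern general algorithms, SGD and momentum-free AdaGrad. We know of no earlier non-convex lower bound for AdaGrad that grows with the momentum factor. Besançon and Le [10] show that AdaGrad's iterates need not converge without convexity. In Theorem 3, even the gradients fail to approach zero.

Our examples use two established ideas: rare large gradients, as in Reddi et al. [11], and prescribing the iterates before interpolating a function, as in [8], [12].

**Table I.** Bounds for AdaHB with $\eta\le\kappa$, where $\kappa=1-\mu$, $N=\kappa T$ and $\rho=\eta/\kappa^{3/2}$. Logarithms are omitted, and the entries apply when they are below one.

| Result | Noise condition | Squared gradient |
|---|---|---|
| [1], upper bound | second moment | $\kappa^{-1}(\rho^{-1}+\rho)/\sqrt N$ |
| [6], upper bound | almost sure or sub-Gaussian | $(\rho^{-1}+\rho)/\sqrt N$ |
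| This paper, upper and lower bounds | second moment | $(\rho^{-1}+1)/\sqrt N+\rho/N^{3/4}$ |

## II. Preliminaries

**Notations.** Products, quotients and roots of vectors are coordinate-wise. We write $\mathbb E_t$ for expectation given $g_1,\dots,g_{t-1}$. The index $\tau$ is uniform on $\{1,\dots,T\}$ and independent of the run. The symbol $\widetilde\Theta$ hides constants and one factor $\log(eT)$. We set $1/0=\infty$.

**Assumptions.** We assume $f(x_1)-f^*\le\Delta$ and, as in [1],

- **(A1)** $\mathbb E_t g_t=\nabla f(x_t)$;
- **(A2)** $\mathbb E_t\|g_t\|^2\le\sigma^2$.

Fix $d$ and $L,\sigma,\Delta>0$. For given algorithm parameters, the worst-case error in the measure of [1] is
$$\mathrm{Err}(T)=\sup\big(\mathbb E\|\nabla f(x_\tau)\|^{4/3}\big)^{3/2},$$
where the supremum is over all such functions and gradient oracles.

## III. The Worst-Case Rate of AdaUSM

### A. AdaUSM and Its Effective Parameters

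Let $a_t=t^\alpha$ with $\alpha\ge0$, and let $\bar a_t=t^{-1}\sum_{i\le t}a_i$. Take $\eta,\epsilon>0$, $\mu\in[0,1)$ and $\lambda\in[0,1/(1-\mu)]$. Starting from $m_0=0$, AdaUSM computes
$$
\begin{gathered}
V_t=\frac1{\bar a_t}\sum_{i\le t}a_ig_i^2,\qquad b_t=\epsilon+\sqrt{V_t},\qquad u_t=g_t/b_t,\\
m_t=\mu m_{t-1}-\eta u_t,\qquad x_{t+1}=x_t+m_t+\lambda\mu(m_t-m_{t-1}).
\end{gathered}\tag{2}
$$
Define
$$\kappa=1-\mu,\qquad \gamma=\eta/\kappa,\qquad\theta=\lambda\kappa,\qquad N=\kappa T,\qquad\rho=\gamma/\sqrt\kappa .$$
Thus $\gamma$ is the effective learning rate, $N$ counts momentum windows, and $\gamma\sqrt T=\rho\sqrt N$. With the averaging operator $(Mu)_t=\kappa\sum_{i\le t}\mu^{t-i}u_i$, iteration (2) takes the quasi-hyperbolic form [13]
$$x_{t+1}-x_t=-\gamma\big[\theta u_t+(1-\theta)(Mu)_t\big].\tag{3}$$

### B. Convergence Results

Our bounds are expressed through
$$\Phi(r)=\min\left\{1,\ \frac{1+\rho^{-1}}{\sqrt N}+\min\Big\{\frac r{N^{3/4}},\ \frac1{\theta\sqrt N}\Big\}\right\}.$$

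**Theorem 1.** Let $N\ge1$ and $\Xi=(1+\rho^{-1}+\gamma)/\sqrt N$. Then
$$\mathrm{Err}(T)\le C\log(eT)\Big(\Xi+\min\big\{\rho\sqrt{\Xi/N},\ \Xi/\theta\big\}\Big),$$
where $C$ depends only on $L,\sigma,\Delta,d,\alpha,\epsilon$. In particular, if $\eta\le1-\mu$, then $\mathrm{Err}(T)\le C\log(eT)\,\Phi(\rho)$.

**Theorem 2.** There are $c,\epsilon_0>0$, depending only on $L,\sigma,\Delta,\alpha$, with the following property. If $d\ge3$, $\epsilon\le\epsilon_0$, $\theta\le1/2$ and $N\ge20$, then for every $\eta>0$,
$$\mathrm{Err}(T)\ge c\,\Phi\big(\min\{\rho,\kappa^{-1/2}\}\big).$$
The oracle in the example depends only on the query point and fresh randomness.

The condition $\eta\le1-\mu$ is equivalent to $\rho\le\kappa^{-1/2}$, so the two theorems combine as follows.

**Corollary 1.** In the setting of Theorem 2, $\mathrm{Err}(T)=\widetilde\Theta(\Phi(\rho))$ for all $\eta\le1-\mu$. Moreover,
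$$\inf_{\eta>0}\mathrm{Err}(T)=\widetilde\Theta\Big(\frac1{\sqrt{(1-\mu)T}}\Big),$$
and $\eta=(1-\mu)^{3/2}$ attains this order.

Substituting $\rho=T^{p/2}$ and $N=T^{1-p}$ gives the next statement.

**Corollary 2.** In the same setting, let $\eta=1-\mu=T^{-p}$ with $0<p<1$. For both AdaHB and AdaNAG,
$$\mathrm{Err}(T)=\begin{cases}\widetilde\Theta(T^{-(1-p)/2}),&p\le1/3,\\ \widetilde\Theta(T^{-(3-5p)/4}),&1/3\le p<3/5,\\ \Theta(1),&p\ge3/5.\end{cases}$$
For $\lambda=1/(2(1-\mu))$, the rate is $\widetilde\Theta(T^{-(1-p)/2})$ for every $p<1$.

**Remark 1.** The condition $\theta\le1/2$ covers AdaHB, and AdaNAG with $\mu\ge1/2$. Some restriction is necessary, because the momentum disappears from (3) at $\theta=1$.

**Remark 2.** Informally, two effects produce the lower bound.

First, normalization lets faint gradients build enough momentum to travel a distance of order $\rho$. Noise then enlarges $b_t$ without shrinking the stored momentum, so the iterate can coast uphill and gain height $\rho$. Descending with noisy gradients of mean size $\zeta$ spends height $\rho\sqrt N\zeta^2$. This gives $\zeta^2\approx N^{-1/2}$.

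Second, a gradient that oscillates within a momentum window is mostly averaged out, so it spends much less height. This gives the term $\rho/N^{3/4}$. The fraction $\theta$ of the step that bypasses the average limits this effect.

## IV. Relationship with AccAdaGrad

The method of [3], called AcceleGrad there, uses $a_t=\max\{1,t/4\}^2$. Starting from $y_1=z_1$, it computes
$$
\begin{gathered}
x_t=y_t+\frac{z_t-y_t}{\sqrt{a_t}},\qquad y_{t+1}=x_t-\eta_tg_t,\qquad z_{t+1}=z_t-\sqrt{a_t}\,\eta_tg_t,\\
\eta_t=\eta\Big(G^2+\sum_{i\le t}a_i\|g_i\|^2\Big)^{-1/2}.
\end{gathered}\tag{4}
$$
The coordinate-wise form replaces $\|g_i\|^2$ by $g_i^2$. In [3], $z_{t+1}$ is also projected onto a compact set containing a minimizer. Like [1], we consider the method without projection.

Put $m_t=y_{t+1}-y_t$. Then $z_{t+1}-y_t=\sqrt{a_t}\,m_t$, and (4) becomes
$$m_t=\mu_tm_{t-1}-\eta_tg_t,\qquad x_{t+1}-x_t=\mu_{t+1}m_t-\eta_tg_t,\qquad\mu_t=\max\{0,1-5/t\}.\tag{5}$$
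This resembles AdaNAG with quadratic weights, except that $1-\mu_t$ and the learning rate both carry a factor of order $1/t$. Corollary 1 of [1] is proved for constant $\mu$. The next theorem shows that it cannot be transferred to (4), at any rate of convergence.

**Theorem 3.** For every $\eta>0$ and $G\ge0$, there is a coercive $f:\mathbb R^2\to\mathbb R$ with bounded, Lipschitz gradient such that (4), run from the origin with $g_t=\nabla f(x_t)$, satisfies
$$\inf_{t\ge1}\|\nabla f(x_t)\|>0\qquad\text{and}\qquad\liminf_{t\to\infty}\frac{f(x_t)}{\log t}>0 .$$
The same holds for the coordinate-wise form with a function on $\mathbb R^3$.

**Remark 3.** For $G=0$, a choice that [3] allows for smooth problems, the iterates do not change when $f$ is multiplied by a positive constant. The example then meets any prescribed $L,\sigma,\Delta$. In both examples the first coordinate of $y_t$ tends to $+\infty$, so the objective also diverges at the weighted average output used in [3].

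## V. Conclusions

For polynomial weights, momentum costs AdaUSM a factor $(1-\mu)^{-1/2}$ at the best learning rate. At larger learning rates a second term appears, which the interpolation factor can remove. With the accelerated momentum schedule, convergence can fail altogether.

We have not closed the logarithmic gap or tracked the dependence on $d$. The exact rate for $\eta>1-\mu$ or $1/2<\theta<1$ also remains open.

## Appendix: Detailed Proof

Part A collects the tools. Parts B, C and D prove the three theorems.

### A. Preliminary Lemmas

For $a_t=t^\alpha$, put $R=\alpha+1$ and $r_t=a_t/\bar a_t$. Monotonicity of $a_t$ and the bounds $t^R/R\le\sum_{i\le t}a_i\le t^R/R+t^\alpha$ give
$$1\le r_t\le R,\qquad R-r_t\le R^2/t,\qquad 1-R/t\le\bar a_t/\bar a_{t+1}\le1.\tag{6}$$

The first lemma is essentially Lemmas 2 and 5 of [1].

**Lemma 1.** Let $\Lambda=1+d\log(1+\sigma^2T^R/\epsilon^2)$. Then
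$$\mathbb E\sum_{t\le T}\|u_t\|^2\le\Lambda,\qquad\mathbb E\sum_{t\le T}\|x_{t+1}-x_t\|^2\le\gamma^2\Lambda.$$

*Proof.* Since $1\le\bar a_t\le a_t$, each coordinate satisfies $u_t^2\le a_tg_t^2/(\epsilon^2+\sum_{i\le t}a_ig_i^2)$. The sum over $t$ is at most $\log(1+\sum_t a_tg_t^2/\epsilon^2)$, and Jensen's inequality gives the first claim. The second follows from (3), because $M$ has norm at most one on $\ell^2$. ∎

Next we inflate the surrogate of [4] until, in conditional mean, it grows more slowly than the momentum decays. Set
$$h_t=\nabla f(x_t),\quad W_t=V_t-r_tg_t^2,\quad\beta^2=\frac{2R\sigma^2}\kappa,\quad\hat b_t=\epsilon+\sqrt{W_t+\beta^2},$$
$$\nu_t=\sqrt{\mathbb E_tu_t^2},\qquad e_t=\mathbb E_tu_t-h_t/\hat b_t.$$
All of these are determined by $g_1,\dots,g_{t-1}$.

**Lemma 2.** In each coordinate:

(a) $\mathbb E_t\hat b_{t+1}^2\le(1+\kappa/2)\hat b_t^2$, and hence $\mathbb E_t\hat b_{t+1}\le(1+\kappa/4)\hat b_t$;

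(b) $\mathbb E_t|\hat b_{t+1}-\hat b_t|\le(\kappa/4+R/t)\hat b_t$;

(c) $|h_t|\le\nu_t\hat b_t$ and $|e_t|\le\sqrt2\,\beta\nu_t/\hat b_t$.

*Proof.* We have $W_{t+1}=(\bar a_t/\bar a_{t+1})V_t\le W_t+Rg_t^2$ and $R\,\mathbb E_tg_t^2\le\kappa\beta^2/2$. Minkowski's inequality gives (a).

For (b), an increase of $\hat b_t$ is at most $Rg_t^2/(2\beta)$, whose conditional mean is at most $\kappa\hat b_t/4$. A decrease is at most $R\hat b_t/t$, because $\hat b_{t+1}\ge(\bar a_t/\bar a_{t+1})\hat b_t$.

For (c), Minkowski's inequality gives $\mathbb E_tb_t^2\le\hat b_t^2$. Also $|\hat b_t-b_t|\le\max\{\beta,\sqrt R|g_t|\}$, so $\mathbb E_t(\hat b_t-b_t)^2\le2\beta^2$. Now apply Cauchy–Schwarz to $h_t=\mathbb E_t[u_tb_t]$ and $\hat b_te_t=\mathbb E_t[u_t(\hat b_t-b_t)]$. ∎

For the examples we use Whitney's extension theorem in the following form [14, Ch. VI, Thm. 4]. Let $E\subset\mathbb R^d$ be closed. Suppose $F:E\to\mathbb R$ and $v:E\to\mathbb R^d$ satisfy $|F|\le A$, $\|v\|\le A$ and
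$$\|v(x)-v(x')\|\le A\|x-x'\|,\qquad|F(x')-F(x)-\langle v(x),x'-x\rangle|\le A\|x-x'\|^2\tag{7}$$
on $E$. Then $F$ has a $C^1$ extension to $\mathbb R^d$ whose gradient equals $v$ on $E$, is bounded by $C_dA$, and is $C_dA$-Lipschitz.

**Lemma 3.** Let $x_1,x_2,\dots\in\mathbb R^d$ have first coordinates $s_t$ with $\delta_t=s_{t+1}-s_t>0$. Assume that the sequence is finite or that $s_t\to\infty$. Suppose vectors $v_t$ and numbers $F_t$ satisfy, for some $A,\ell>0$,
$$\|v_t\|\le A,\qquad\|x_{t+1}-x_t\|\le A\delta_t,\qquad\|v_{t+1}-v_t\|\le A\ell\delta_t,$$
$$|F_{t+1}-F_t-\langle v_t,x_{t+1}-x_t\rangle|\le A\min\{\delta_t,\ell\delta_t^2\}.$$
Then there is $\phi:\mathbb R^d\to\mathbb R$ with $\phi(x_t)=F_t$, $\nabla\phi(x_t)=v_t$, $\|\nabla\phi\|\le C$ and $\mathrm{Lip}(\nabla\phi)\le C\ell$, where $C=C(A,d)$. If $F_1=0$ and $v_1=0$, we may also require $\phi=0$ on the half-space $\{s\le s_1\}$.

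*Proof.* Replacing $(x_t,F_t)$ by $(\ell x_t,\ell F_t)$, assume $\ell=1$. For $i<j$, let $S=s_j-s_i\le\|x_j-x_i\|$. Summing the hypotheses shows that $v_i,\dots,v_j$ lie within $AS$ of each other, and that
$$|F_j-F_i|\le CS,\qquad|F_j-F_i-\langle v_t,x_j-x_i\rangle|\le CS^2\quad(t=i,j).$$
So (7) holds on $E=\{x_t\}$ with constant $C$, and $F$ is $C$-Lipschitz there.

If $F_1=0$ and $v_1=0$, both properties persist when the half-space is added to $E$ with zero data. Indeed, its distance from $x_j$ is $S=s_j-s_1$, while $\|v_j\|\le CS$ and $|F_j|\le C\min\{S,S^2\}$.

Extend $F$ to a $C$-Lipschitz function on $\mathbb R^d$ and mollify at scale one. The result $\bar F$ has a bounded, Lipschitz gradient, and $|F-\bar F|\le C$ on $E$. Apply Whitney's theorem to $(F-\bar F,\ v-\nabla\bar F)$ and add back $\bar F$. ∎

To bound a function from below we use
$$\Psi(r)=\begin{cases}r,&r\ge0,\\ r+r^2/2,&-1\le r\le0,\\ -1/2,&r\le-1.\end{cases}$$
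If $\nabla\phi$ is bounded by $A$ and is $A$-Lipschitz, then $\nabla(\Psi\circ\phi)$ is bounded by $A$ and is $(A+A^2)$-Lipschitz. The two functions have the same value and gradient wherever $\phi\ge0$.

### B. Proof of Theorem 1

In this part, an unindexed $\sum$ runs over $t\le T$ and over all coordinates. Put
$$q_t=h_t/\hat b_t,\qquad p=Mq,\qquad D=\mathbb E\sum h_t^2/\hat b_t,\qquad P=\mathbb E\sum\hat b_tp_t^2.$$
The variable $p_t$ is bounded and determined by $g_1,\dots,g_{t-1}$. The main estimate is the following.

**Lemma 4.** Let $\mathcal E=\Delta/\gamma+3\beta\Lambda+2L\gamma\Lambda/\sqrt\kappa$. Then $\theta D\le\mathcal E$ and $P\le4\mathcal E$.

*Proof.* Smoothness, (3) and Lemma 1 give
$$\mathbb E\sum h_t\big[\theta u_t+(1-\theta)(Mu)_t\big]\le\Delta/\gamma+L\gamma\Lambda/2.\tag{8}$$
Write $u_t=q_t+e_t+\xi_t$, where $\xi_t=u_t-\mathbb E_tu_t$. We bound the contributions of $e$ and $\xi$ to the left side.

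For $i\le t$, Lemma 2(a,c) gives in each coordinate
$$\mathbb E|h_te_i|\le\sqrt2\,\beta\,\mathbb E\Big[\nu_t\nu_i\frac{\hat b_t}{\hat b_i}\Big]\le\frac\beta{\sqrt2}\Big(\mathbb E\nu_t^2+(1+\kappa/2)^{t-i}\,\mathbb E\nu_i^2\Big).$$
The kernel in (8) is $k_j=\theta\mathbf 1_{j=0}+(1-\theta)\kappa\mu^j$. It satisfies $\sum_jk_j=1$ and $\sum_jk_j(1+\kappa/2)^j\le2$. So $e$ contributes at most $3\beta\Lambda$ in absolute value.

For $\xi$, we have $\mathbb E\langle h_t,\xi_t\rangle=0$. Let $n=M\xi$. Orthogonality of martingale differences gives $\mathbb E\sum n_t^2\le\kappa^2\Lambda/(1-\mu^2)\le\kappa\Lambda$. The numbers $c_t=\mathbb E\langle h_t,n_t\rangle$ satisfy $c_1=0$ and
$$c_t=\mu c_{t-1}+\mu\,\mathbb E\langle h_t-h_{t-1},n_{t-1}\rangle.$$
Therefore $\sum_t|c_t|\le\kappa^{-1}L\gamma\sqrt\Lambda\sqrt{\kappa\Lambda}=L\gamma\Lambda/\sqrt\kappa$. It follows that
$$\theta D+(1-\theta)\,\mathbb E\sum h_tp_t\le\mathcal E.\tag{9}$$

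Finally,
$$\kappa h_tp_t=\hat b_tp_t(p_t-\mu p_{t-1})\ge\tfrac12\hat b_t(p_t^2-\mu^2p_{t-1}^2).$$
By Lemma 2(a), $\mu^2\,\mathbb E[\hat b_tp_{t-1}^2]\le\mu\,\mathbb E[\hat b_{t-1}p_{t-1}^2]$. Summing gives $\mathbb E\sum h_tp_t\ge P/2$. Cauchy–Schwarz then gives $P/2\le\sqrt{DP}$, so $D\ge P/4$. Both claims follow from (9). ∎

*Proof of Theorem 1.* Let $w_t=\min\{\hat b_t,\sqrt T\}$ and $Q=\mathbb E\sum w_th_t^2/\hat b_t$. Lemma 4 gives
$$Q\le\sqrt T\,\mathcal E/\theta.\tag{10}$$

For a second bound, let $\chi_t=\min\{1,\kappa t,\kappa(T+1-t)\}$. At most $2/\kappa$ indices $t\le T$ have $\chi_t<1$, and $\|h_t\|\le\sigma$. Substitute $q_t=(p_t-\mu p_{t-1})/\kappa$ and sum by parts. Since $p_0=0$ and $\chi_{T+1}=0$,
$$Q\le\frac{2\sigma^2}\kappa+\frac1\kappa\mathbb E\sum(\chi_tw_t-\mu\chi_{t+1}w_{t+1})h_tp_t+\frac\mu\kappa\mathbb E\sum\chi_{t+1}w_{t+1}(h_t-h_{t+1})p_t.$$

Truncation does not increase relative changes, so $|w_{t+1}-w_t|/w_t\le|\hat b_{t+1}-\hat b_t|/\hat b_t$. Also $|\chi_t-\mu\chi_{t+1}|\le2\kappa$ and $\chi_{t+1}/t\le2\kappa$. Lemma 2 therefore gives
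$$\mathbb E_t|\chi_tw_t-\mu\chi_{t+1}w_{t+1}|\le5R\kappa w_t,\qquad\mathbb E_tw_{t+1}^2\le2\sqrt T\,\hat b_t.$$
By Cauchy–Schwarz and Lemma 1,
$$Q\le\frac{2\sigma^2}\kappa+5R\big(Q\sqrt TP\big)^{1/2}+\frac{L\gamma}\kappa\big(2\Lambda\sqrt TP\big)^{1/2}.$$
Absorb $Q/2$ by Young's inequality. Then use $P\le4\mathcal E$, $\mathcal E/\sqrt T\le C\Lambda\Xi$, $1/N\le\Xi$ and $\gamma/(\kappa\sqrt T)=\rho/\sqrt N$. Together with (10), this yields
$$Q/T\le C\Lambda\Big(\Xi+\min\big\{\rho\sqrt{\Xi/N},\ \Xi/\theta\big\}\Big).$$

Let $Z_t=\max\{1,\|\hat b_t\|_\infty/\sqrt T\}$. Then $\mathbb E[\|h_\tau\|^2/Z_\tau]\le Q/T$. Since $N\ge1$,
$$\mathbb EZ_t^2\le1+2(\epsilon^2+R\sigma^2T+\beta^2)/T\le C.$$
Hölder's inequality gives
$$\big(\mathbb E\|h_\tau\|^{4/3}\big)^{3/2}\le\mathbb E\big[\|h_\tau\|^2/Z_\tau\big]\,(\mathbb EZ_\tau^2)^{1/2}\le CQ/T,$$
which is the first claim.

Now suppose $\gamma\le1$. If $\rho\ge1$, then $\Xi\le3/\sqrt N$. If $\rho<1$, then $\rho\sqrt{\Xi/N}\le\Xi$. These bounds and $\mathrm{Err}(T)\le\sigma^2$ give the second claim. ∎

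### C. Proof of Theorem 2

In this part, constants depend only on $\alpha$. For each $\epsilon\in(0,1]$ we build an example on $\mathbb R^3$ whose parameters $L,\sigma,\Delta$ are at most a constant $C_*$. Multiplying the function, the oracle and $\epsilon$ by a common factor leaves the iterates unchanged. This gives the theorem with $\epsilon_0=\min\{L,\sigma,\Delta\}/C_*$. Any further coordinates are unused.

Write $x=(s,y,z)$ and take $x_1=0$. Summing (3) gives
$$x_{t+1}=-\gamma\sum_{i\le t}K_{t-i}u_i,\qquad K_j=1-(1-\theta)\mu^{j+1}\in[\kappa,1].\tag{11}$$

**Step 0: Reductions.** Consider $f=\Psi(s+2)$ with exact gradients. If $\gamma\sqrt T<1$, then (11) gives $|s_t|\le2\gamma\sqrt T<2$, so every gradient has norm one. If $T$ is below a constant $T_0$, the first iterate alone gives a constant error. We may thus assume $\rho\sqrt N\ge1$ and $T\ge T_0$.

Set $t_1=\lceil T/2\rceil$, $\bar\rho=\min\{\rho,\kappa^{-1/2},N^{3/4}\}$, $\ell=\bar\rho/\rho$, and
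$$\Phi_0=\min\left\{1,\ \max\Big\{\frac{1+\rho^{-1}}{\sqrt N},\ \min\Big\{\frac{\bar\rho}{N^{3/4}},\frac1{\theta\sqrt N}\Big\}\Big\}\right\},\qquad\omega=\frac{\ell\gamma}{\sqrt{\Phi_0T}}.$$
It suffices to prove $\mathrm{Err}(T)\ge c\Phi_0$. Since $\ell\gamma=\bar\rho\sqrt\kappa\le1$, $\bar\rho\sqrt N\ge1$ and $T^{-1/2}\le\Phi_0\le1$, we have $1/T\le\omega\le1$.

The oracle uses two scalar operations. Each is unbiased and has variance at most one.

- *Steering to a target $v$.* Let $h$ be the true partial derivative and $\delta=v-h$. Return $v$ with probability $1/(1+\delta^2)$, which we call success. Otherwise return $h-1/\delta$.
- *A spike of size $J\ge1$.* Add $J$ or $-J$, each with probability $1/(2J^2)$. Otherwise add zero.

Steps 1–4 describe the run when all steering succeeds and the spikes follow specified patterns. Step 5 bounds the probability of this event.

**Step 1: The coordinate $s$ keeps time.** Steer it to $-T^{-1/2}$ at every step. Then $V_t=t/T$ and $-u_t\ge1/(2\sqrt T)$. So $s_t$ is deterministic and strictly increasing, and
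$$\delta_t=s_{t+1}-s_t\ge\frac{\gamma(1-\mu^t)}{2\sqrt T}\ge\frac{c\gamma}{\sqrt T}\qquad(t\ge t_1).\tag{12}$$

**Step 2: The coordinate $z$ gains height.** We construct $U\ge0$ with $U(0)=0$, $|U'|\le C$ and $\mathrm{Lip}(U')\le C$ such that
$$U(z_t)\ge c\rho-1\qquad(t\ge t_1).\tag{13}$$
Unless stated otherwise, this coordinate receives the exact derivative $U'(z_t)$.

If $\rho\le1$, take $U=0$. Otherwise take
$$U(z)=\iota H\,\psi\big((z-z_*)/H\big).$$
Here $\psi$ is a fixed smooth function with $0\le\psi'\le2$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. We choose $z_*\ge0$, $H\ge c\rho$ and a constant $\iota\in(0,1]$ so that $z_t\ge z_*+H$ for $t\ge t_1$. Let $\kappa_0\le1/2$ be a small absolute constant.

*Case $\kappa>\kappa_0$.* Take $z_*=0$, $H=\gamma\kappa/2$ and $\iota=1$. Steer the first gradient to $-1$. Then $-u_1\ge1/2$, so $z_2\ge H$. All later derivatives vanish, and $z_t$ is non-decreasing.

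*Case $\kappa\le\kappa_0$.* Let $n=\lceil1/\kappa\rceil$, and steer to $-\sqrt\kappa$ for $t\le n$. For these $t$ we have $V_t=\kappa t\le2$ and $-u_t\ge\sqrt\kappa/3$. Let $z_t^0$ be the increasing trajectory obtained if all later gradients vanish. By (11),
$$4H:=z^0_{3n+1}-z^0_{2n+1}\ge\frac\gamma2\,\mu^{2n}(1-\mu^n)\,\frac{n\sqrt\kappa}3\ge c\rho.$$
This $c$ is absolute, because $1/8\le\mu^n\le1/e$. Fix $\kappa_0$ so that $\gamma=\sqrt\kappa\rho\le H$, and put $z_*=z^0_{2n+1}+H$.

Use spikes of size $\sqrt n$ for $n<t\le2n$. With probability at least $1/(2e)$, exactly one is nonzero and it is negative. Its normalized value lies in $[-1,0]$. Hence $z_t^0\le z_t\le z_t^0+\gamma\le z_*$ for $t\le2n+1$, and $U'(z_t)=0$ at those times.

For $2n<t\le3n$, the spike ensures $V_t\ge3^{-\alpha}n$. Thus, for a small constant $\iota$,
$$0\le\gamma\sum_{2n<t\le3n}u_t\le2\cdot3^{\alpha/2}\,\iota\gamma\sqrt n\le H.$$
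By (11) and induction, $z_t\ge z^0_{3n+1}-H=z_*+2H$ and $U'(z_t)=0$ for all $t\ge3n+1$. Since $N\ge20$, we have $3n+1\le t_1$, and (13) follows.

**Step 3: The coordinate $y$ has an oscillating gradient.** Let $\zeta=\iota_1\sqrt{\Phi_0}$, where the constant $\iota_1\in(0,1]$ is fixed in Step 4. Steer this coordinate to
$$v_t=0\quad(t\le t_1),\qquad v_t=\zeta\sin(\omega(t-t_1))\quad(t>t_1).$$
For $T/8<t\le T/4$, also use spikes of size $J_t=\sqrt{a_TT/a_t}\in[\sqrt T,\,8^{\alpha/2}\sqrt T]$. With probability at least $c$, exactly one is nonzero and it is positive. Call its time $t_0$.

For $t\ge t_1$ we then have $V_t=(a_TT+\sum_{i\le t}a_iv_i^2)/\bar a_t$, which does not depend on $t_0$. By (6),
$$\sqrt T\le b_t\le C\sqrt T,\qquad|b_{t+1}-b_t|\le C/\sqrt T.\tag{14}$$
Also $u_{t_0}=(\sqrt{r_{t_0}}+\epsilon/J_{t_0})^{-1}=R^{-1/2}+\mathcal O(T^{-1/2})$.

Put $q_t=v_t/b_t$ and define the deterministic path
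$$y_t^*=-\gamma R^{-1/2}-\gamma\sum_{i<t}K_{t-1-i}\,q_i.$$
By (11), $|y_t-y_t^*|\le C\gamma(T^{-1/2}+\mu^{t-t_0})$ for $t\ge t_1$. Since $t-t_0\ge T/4$ and $\bar\rho^2\le\min\{1/\kappa,N^{3/2}\}$,
$$|y_t-y_t^*|\le C\rho,\qquad\ell^2\sum_{t=t_1}^T|y_t-y_t^*|^2\le C\bar\rho^2(\kappa+e^{-N/2})\le C.\tag{15}$$

Let $F_t=\sum_{i<t}v_i(y^*_{i+1}-y^*_i)$. For $t\ge t_1$, (12) and (14) give
$$|y^*_{t+1}-y^*_t|\le\gamma/\sqrt T\le C\delta_t,\qquad|v_{t+1}-v_t|\le\zeta\omega\le C\iota_1\ell\delta_t.$$
Apply Lemma 3 to the points $(s_t,y_t^*)$ for $t_1\le t\le T$, with gradients $(0,v_t/\iota_1)$ and values $F_t/\iota_1$. Multiply the result by $\iota_1$. We obtain a function $\phi$ that vanishes on $\{s\le s_{t_1}\}$ and satisfies
$$\phi(s_t,y^*_t)=F_t,\quad\nabla\phi(s_t,y^*_t)=(0,v_t),\quad\|\nabla\phi\|\le C\iota_1,\quad\mathrm{Lip}(\nabla\phi)\le C\iota_1\ell.\tag{16}$$

**Step 4: The oscillation spends little height.** Let $p=Mq$. By (14), the sequence $i\mapsto\mu^{t-i}/b_i$ on $t_1<i\le t$ has maximum and total variation at most $C/\sqrt T$. Partial sums of $\sin(\omega j)$ are bounded by $C/\omega$. Summation by parts gives
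$$|p_t|\le C\zeta\kappa/(\omega\sqrt T).$$
Now sum the identity $2\kappa v_ip_i=b_i(p_i^2-\mu^2p_{i-1}^2+\kappa^2q_i^2)$. By (14) and $N\ge1$, we have $|b_i-\mu^2b_{i+1}|\le C\kappa\sqrt T$ and $b_i\le C\kappa T^{3/2}$. Hence
$$\sum_{i<t}v_ip_i\le CT^{3/2}\max_ip_i^2+C\kappa\zeta^2\sqrt T\le C\zeta^2\sqrt T\Big(\frac{\kappa^2}{\omega^2}+\kappa\Big).$$
Also, both $\sum_i|v_ip_i|$ and $\sum_iv_iq_i$ are at most $\zeta^2\sqrt T$. Since $\kappa^2/\omega^2=\Phi_0N/\bar\rho^2$, equation (3) gives
$$-F_t\le C\iota_1^2\,\rho\sqrt N\,\Phi_0\,\min\{1,\ \theta+\kappa+\Phi_0N/\bar\rho^2\}.$$

If $\Phi_0\le(1+\rho^{-1})/\sqrt N$, this is at most $C\iota_1^2(1+\rho)$. Otherwise $\Phi_0\le\min\{\bar\rho N^{-3/4},1/(\theta\sqrt N)\}$. Each of $\theta\sqrt N\Phi_0$, $\kappa\sqrt N\Phi_0$ and $\Phi_0^2N^{3/2}/\bar\rho^2$ is then at most one, and the same bound holds.

By (15) and (16), it follows that $\phi(s_t,y_t)\ge-C\iota_1(1+\rho)$ for $t\ge t_1$. For $t<t_1$ we have $\phi(s_t,y_t)=0$. In view of (13), we can fix $\iota_1$ and $C_1$ so that $\phi(s_t,y_t)+U(z_t)\ge-C_1$ for every $t\le T$. Define
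$$f(s,y,z)=\Psi\big(\phi(s,y)+U(z)+C_1\big).$$
Then $\|\nabla f\|$, $\mathrm{Lip}(\nabla f)$ and $f(0)-f^*$ are at most $C$. Along all the described runs, $\nabla f=\nabla(\phi+U)$.

**Step 5: The oracle and the error.** At a point whose first coordinate equals some $s_t$ with $t\le T$, the oracle applies to $\nabla f$ the operations prescribed for step $t$, independently. At other points it returns $\nabla f$. It satisfies (A1) and (A2) everywhere, with $\sigma\le C$.

Fix spike patterns of the kinds specified above. Along the corresponding run, the squared differences $\delta^2$ between targets and true derivatives sum to at most $C$. Indeed, the squared targets of Step 1 sum to one, those of Step 2 sum to at most two, and (15)–(16) control the rest. All steering therefore succeeds with probability $\prod(1+\delta^2)^{-1}\ge e^{-C}$. Summing over the spike patterns, the described runs have total probability at least $c$.

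Since $1/T\le\omega\le1$, we have $\sum_{j\le T-t_1}\sin^2(\omega j)\ge cT$, and so $T^{-1}\sum_t|v_t|^{4/3}\ge c\zeta^{4/3}$. On each described run, Minkowski's inequality and (15)–(16) give
$$\Big(\frac1T\sum_{t\le T}\|\nabla f(x_t)\|^{4/3}\Big)^{3/4}\ge\iota_1\big(c\sqrt{\Phi_0}-CT^{-1/2}\big).$$
Because $\Phi_0\ge T^{-1/2}$, the right side is at least $c'\sqrt{\Phi_0}$ when $T_0$ is large enough. Hence $\mathrm{Err}(T)\ge c\Phi_0$. ∎

### D. Proof of Theorem 3

Replacing $f(x)$ by $\eta f(x/\eta)$ reduces the theorem to $\eta=1$. We prescribe the gradients, compute the iterates, and then interpolate. With $\pi_t=\binom t5$, recursion (5) gives
$$m_t=-\frac1{\pi_t}\sum_{j=5}^t\pi_j\eta_jg_j\qquad(t\ge5).\tag{17}$$
We use the Kusmin–Landau inequality [15]: if the increments of a finite real sequence $\varphi_j$ are monotone and lie in $[\vartheta,\pi]$ with $\vartheta>0$, then $|\sum_je^{\mathrm i\varphi_j}|\le4/\vartheta$.

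**Step 1: The gradients for the scalar form.** Choose smooth, positive, $1$-periodic functions $B$ and $S$ with
$$B'>-\tfrac32B,\qquad\Gamma:=\int_0^1S^2\big(B'-\tfrac{17}2B\big)>0.$$
To do so, take for $B'/B$ a smooth periodic function of mean zero that exceeds $-3/2$ everywhere and $17/2$ on a short interval. Then concentrate $S$ on that interval. Put
$$X=4\sqrt{3B^2+2BB'},\qquad Y=B\big(S'+\tfrac{17}4S\big),$$
and scale $S$ so that $|Y|\le\frac12\min X$. Write $B_t=B(\log t)$, and likewise for the other functions.

Identify $\mathbb R^2$ with $\mathbb C$. For $\omega\ge1$ and an integer $t_0\ge\max\{5,\omega^{4/3}\}$, define
$$g_t=\begin{cases}-X_t,&t<t_0,\\ X_t\,e^{\mathrm i\omega t^{1/4}}-t^{-1/4}Y_t,&t\ge t_0.\end{cases}$$
Then $\frac12\min X\le|g_t|\le2\max X$ for all $t$. In Steps 2 and 3, the constants in $\mathcal O(\cdot)$ do not depend on $\omega$ or $t_0$.

**Step 2: The iterates.** We have $|g_t|^2=X_t^2+\mathcal O(t^{-1/4})$ and $\frac d{dt}(t^3B_t^2)=t^2X_t^2/16$. Comparing the sum in (4) with an integral, and using $\eta_{t-1}/\eta_t=(1+a_t|g_t|^2\eta_{t-1}^2)^{1/2}$, gives
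$$\eta_t=\frac{1+\mathcal O(t^{-1/4})}{t^{3/2}B_t},\qquad\frac{\eta_{t-1}}{\eta_t}=1+\frac1t\Big(\frac32+\frac{B'_t}{B_t}\Big)+\mathcal O(t^{-5/4}).\tag{18}$$

For $t\ge t_0$, split (17) into three parts.

- Since $\frac d{dt}(t^{17/4}S_t)=t^{13/4}Y_t/B_t$, the drift part is
$$\pi_t^{-1}\sum_{j=5}^t\pi_j\eta_j\,j^{-1/4}Y_j=t^{-3/4}S_t+\mathcal O(t^{-1}).$$
- The initial correction is $I/\pi_t$, where $I=\sum_{5\le j<t_0}\pi_j\eta_j(X_j-j^{-1/4}Y_j)\ge0$.
- In the oscillating part, the coefficients $\pi_j\eta_jX_j$ are $\mathcal O(j^{7/2})$ and have increments $\mathcal O(j^{5/2})$. Partial sums of $e^{\mathrm i\omega j^{1/4}}$ within $[t_0,t]$ are $\mathcal O(t^{3/4}/\omega)$. By summation by parts, this part is $\mathcal O(t^{-3/4}/\omega)$.

Consequently,
$$m_t=t^{-3/4}\big(S_t+\mathcal O(\omega^{-1}+t^{-1/4})\big)+I/\pi_t.\tag{19}$$
Let $\delta_t=\mathrm{Re}(x_{t+1}-x_t)$. If $\omega$ and $t_0$ are large, (5) and (19) give $\delta_t\ge ct^{-3/4}$ for all $t\ge t_0$. For $t<t_0$ the gradients are negative real numbers, so $\delta_t>0$.

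**Step 3: The objective increases.** Let $F_t=\sum_{j<t}\langle g_j,x_{j+1}-x_j\rangle$ and $k_t=|m_t|^2/(2\eta_t)$. By (18) and (19), as $t\to\infty$,
$$k_t=\tfrac12S_t^2B_t+\mathcal O(1/\omega)+o(1).$$
By (5), $\langle g_t,x_{t+1}-x_t\rangle$ differs from $\langle g_t,m_t\rangle$ by a summable sequence. Squaring $\mu_tm_{t-1}=m_t+\eta_tg_t$ gives
$$\langle g_t,m_t\rangle=(k_{t-1}-k_t)+\Big(\mu_t^2\frac{\eta_{t-1}}{\eta_t}-1\Big)k_{t-1}-\frac{\eta_t}2|g_t|^2.$$
The first term telescopes to a bounded quantity, and the last is summable. By (18), the coefficient of $k_{t-1}$ is $t^{-1}(B'_t/B_t-17/2)+\mathcal O(t^{-5/4})$. Periodicity in $\log t$ now gives
$$F_t=\big(\Gamma/2+\mathcal O(1/\omega)+o(1)\big)\log t.$$
Fix $\omega$ large and then $t_0$ large, so that Step 2 applies and $\liminf F_t/\log t>0$.

With these choices, $|x_{t+1}-x_t|$ and $|g_{t+1}-g_t|$ are at most a constant times $t^{-3/4}$. So the hypotheses of Lemma 3 hold with $v_t=g_t$, $\ell=1$ and some finite $A$.

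**Step 4: The coordinate-wise form.** Here take
$$g_t=(-1/t,\ \cos\sqrt t,\ \sin\sqrt t).$$
The learning rate has order $t^{-1/2}$ in the first coordinate and $t^{-3/2}$ in the other two. By (5) and (17), the increments of the first coordinate satisfy $\delta_t\asymp t^{-1/2}$.

Partial sums of $e^{\mathrm i\sqrt j}$ up to $t$ are $\mathcal O(\sqrt t)$. The summation by parts in Step 2 therefore shows that the other two coordinates move by $\mathcal O(1/t)$ per step. Thus
$$\langle g_t,x_{t+1}-x_t\rangle=\mathcal O(1/t),\qquad\|g_{t+1}-g_t\|=\mathcal O(\delta_t).$$
Since $\delta_t^2\asymp1/t$, Lemma 3 applies with $v_t=g_t$ and $F_t=\sum_{j<t}1/j$.

**Step 5: A coercive function.** In either case, let $\phi$ be the function given by Lemma 3. We have $\|x_t\|\le C\sqrt t$ and $\liminf F_t/\log t>0$. For small $\iota>0$ and large $C_2$, the function $\phi_0(x)=\iota\log(1+\|x\|^2)-C_2$ therefore satisfies $\phi_0(x_t)\le F_t$ for all $t$. Set
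$$f=\phi_0+\Psi(\phi-\phi_0).$$
This function has a bounded, Lipschitz gradient. It is coercive because $f\ge\phi_0-1/2$. Moreover, $f(x_t)=F_t$ and $\nabla f(x_t)=g_t$ for every $t$. By induction, (4) applied to $f$ generates exactly the prescribed iterates, and both conclusions follow. ∎
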